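# Exact instance-dependent regret for nonparametric average-reward control of diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning for a controlled diffusion on the $d$-dimensional torus, $d\ge2$, with finitely many actions and the long-run average reward criterion. The drift and the reward of each action are unknown functions, and null sets of instances are defined by a Matérn Gaussian measure of smoothness $\beta\ge2$. We prove that every learning algorithm has regret at least $(C^*(\theta)-o(1))T^{d/(2\beta+d)}$ at almost every instance $\theta$. Here $C^*(\theta)$ is an explicit integral over the switching surfaces of the optimal policy. We also give one horizon-free algorithm that attains this constant at almost every instance. The proofs combine Gaussian concentration, a transversality theorem for the Bellman equation, and a filtering problem on a half-space.

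## 1. Introduction

A reinforcement learning (RL) agent has to control a system while it is still finding out how the system works. The price of this ignorance is the *regret*, the reward lost up to time $T$ relative to a controller that knows the model. Worst-case bounds describe this price on the hardest model of a class. Instance-dependent bounds describe it on the model at hand, and in the best cases they identify it exactly.

Exact answers are known when there are finitely many policies. They take the form $C\log T$ for bandits [22], for irreducible Markov decision processes (MDPs) [8], for finite families of control laws [15], and for communicating MDPs [7]. Gao and Zhou [12] took this theory to continuous time. For finite continuous-time MDPs they proved an instance-dependent logarithmic lower bound, and an upper bound of the same order with a different constant. They singled out regret bounds for general controlled diffusions as a significant open question.

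In the model of [12], each state–action pair has its own unknown parameters. Its continuum counterpart is therefore nonparametric: each action has its own unknown drift field. We determine the optimal regret of this model, with unit volatility, to first order at almost every instance. It is

$$
R_T(\theta)=\big(C^*(\theta)+o(1)\big)T^{\gamma},\qquad \gamma=\frac{d}{2\beta+d},
$$

with $C^*(\theta)$ given by (3.2) below. We also cover the case where, as in [12], the reward is known.

The lower bound holds for every algorithm, with no consistency requirement, and along almost every trajectory. Its mechanism is as follows. By time $T$ the unknown functions are resolved at the spatial scale $\varepsilon=T^{-1/(2\beta+d)}$, with error $\varepsilon^\beta$. Misplacing the switching surfaces by this amount costs $\varepsilon^{2\beta}$ per unit time. Sampling an action to depth $\varepsilon$ on the wrong side of a surface would cost $\varepsilon^2$, which is far more. A good algorithm thus sees each action from one side only, and its error is that of a filter rather than a smoother.

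Three difficulties stand between this picture and a proof. The value function depends nonlocally and nonsmoothly on the unknown drifts. The states are correlated and are steered by an arbitrary algorithm. Finally, the regularity of the switching surfaces has to be proved, because they are produced by a nonlinear equation.

For the upper bound we analyze certainty equivalence at the posterior mean, with a negligible amount of forced exploration. Each policy collects data up to its own switching surfaces. Extrapolating these data locates the true surfaces more accurately, and a bounded number of such rounds reaches the statistical limit.

The result differs from the finite theory in where the regret comes from. The constant in [8, 12] is the cost of testing actions with a fixed positive gap. Here that cost is of lower order, and the whole leading term comes from near ties.

We close with the most closely related work. Logarithmic or nearly logarithmic regret is known for parametric problems, including episodic linear–quadratic control [4], structured discrete-time regulators [23], and Euler discretizations with linearly parametrized drift [5]. For richer classes of dynamics, regret upper bounds appear in [9, 10, 11, 21]. These results give orders of growth.

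In nonparametric contextual bandits the states are independent and uncontrolled. There the minimax exponent is $(1+\gamma)/2$ without a margin condition, and the exponent $\gamma$ is attainable under a linear margin condition and regularity assumptions [20, 25]. Hu, Kallus and Mao [20] also confront the fact that an arm is sampled mainly in its own decision region. Surface integrals like ours describe the excess risk of plug-in classifiers [19, 27], and forced sampling combined with greedy play is used in [14]. We know of no earlier exact instance-wise regret constant for a control problem with unknown nonparametric dynamics on a continuous state space.

Section 2 sets up the model. Section 3 contains the lower bound, and Section 4 the algorithm and the matching upper bound. Section 5 lists what remains open.

## 2. Formulation of Learning in Controlled Diffusions

Let $d\ge2$, let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\mathcal A$ be a finite action set. An *instance* is a family $\theta=(\theta_a)_{a\in\mathcal A}$ of $C^1$ maps $\theta_a=(\theta_a^0,b_a):\mathbb T^d\to\mathbb R\times\mathbb R^d$. Starting from a fixed state, the agent observes

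$$
dX_t=b_{a_t}(X_t)\,dt+dW_t,\qquad dY_t=\theta^0_{a_t}(X_t)\,dt+dW^0_t ,
$$

where $(W^0,W)$ is a standard Brownian motion. It earns $r_{a_t}(X_t)\,dt+\sigma\,dY_t$. The functions $r_a\in C^2$ and the number $\sigma\ge0$ are known, and $\theta$ is unknown. The case $\sigma=0$ is that of a known reward.

A *learning algorithm* is an $\mathcal A$-valued progressively measurable functional $(a_t)$ of $(X,Y)$ and an independent random seed. We write $(\mathcal F_t)$ for the filtration that these generate. Girsanov's theorem defines the law $\mathbb P_\theta$ of the trajectory.

There is no Lebesgue measure on the space of instances, so we use a Gaussian measure. Fix $\beta>1$ and put

$$
s=\beta+\frac d2,\qquad \gamma=\frac d{2s},\qquad \|g\|_s^2=\sum_{k\in\mathbb Z^d}(1+4\pi^2|k|^2)^s|g_k|^2,
$$

where $g_k$ are the Fourier coefficients of $g$. Under the *Matérn measure* $\Pi$, the scalar components of $\theta$ are independent centered Gaussian fields with Cameron–Martin norm $\|\cdot\|_s$. They lie in $C^{\beta'}$ for every $\beta'<\beta$. "Almost every instance" always refers to $\Pi$. By the Cameron–Martin theorem, recentering $\Pi$ at any smooth instance leaves this notion unchanged.

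The following assumption is needed only to show that almost every instance is regular (Proposition 3.2).

**Assumption 2.1.** We have $\beta\ge2$. Moreover, either $\sigma>0$, or $r_a(x)\ne r_{a'}(x)$ for all $x$ and all $a\neq a'$.

The Bellman equation of an instance is

$$
\rho=\tfrac12\Delta h+\max_aQ_a,\qquad Q_a=r_a+\theta_a\cdot p,\qquad p=(\sigma,\nabla h). \tag{2.1}
$$

It has a solution, unique up to adding a constant to $h$, and $\rho$ is the optimal average reward [2]. By elliptic regularity [13], for every $\alpha<1$ the norm $\|p\|_{C^{1,\alpha}}$ is bounded in terms of $\|\theta\|_{C^1}$.

The *gap* of action $a$ is $\phi_a=\max_{a'}Q_{a'}-Q_a$. The optimal policy $\pi^*$ selects an action of gap zero, breaking ties in a fixed order. We write $m$ for its invariant density. For a feedback policy $\pi$ we write $b_\pi(x)=b_{\pi(x)}(x)$, and similarly for other families indexed by actions.

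**Definition 2.2.** The expected regret and the cumulative gap of an algorithm are

$$
R_T(\theta)=T\rho-\mathbb E_\theta\int_0^T(r_{a_t}+\sigma\theta^0_{a_t})(X_t)\,dt,\qquad G_T=\int_0^T\phi_{a_t}(X_t)\,dt .
$$

Itô's formula for $h$ gives

$$
R_T(\theta)=\mathbb E_\theta G_T+O(1). \tag{2.2}
$$

We use the following standard estimates.

**Lemma 2.3.** *Fix $M<\infty$. There are constants $c,C>0$ for which the statements below hold. Call a probability density **tame** if it is at least $c$ and has $C^{1/2}$ norm at most $C$.*

*(a) If $X$ has unit volatility and a progressively measurable drift bounded by $M$, then for $t\in[u+1,u+2]$ the law of $X_t$ given $\mathcal F_u$ has a tame density.*

*(b) For a Borel vector field $\mathsf b$ bounded by $M$, the operator $\frac12\Delta+\mathsf b\cdot\nabla$ has a unique invariant density $m_{\mathsf b}$, and it is tame. If $\mathsf b_n\to\mathsf b$ in measure and $|\mathsf b_n|\le M$, then $m_{\mathsf b_n}\to m_{\mathsf b}$ uniformly.*

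*(c) For such $\mathsf b$ and $f\in L^q$, $d<q<\infty$, the equation $\frac12\Delta w+\mathsf b\cdot\nabla w+f=\mathrm{const}$ is solvable in $W^{2,q}$ exactly when the constant is $\int fm_{\mathsf b}$. The gradient $\mathcal R_{\mathsf b}f=\nabla w$ is unique, and $\|\mathcal R_{\mathsf b}f\|_{C^{1-d/q}}\le C_{M,q}\|f\|_{L^q}$.*

Part (a) follows from the mimicking theorem [18] and the Gaussian and Hölder estimates of [3]. Parts (b) and (c) follow from (a), the $L^q$ theory in [13, Chapter 9], the Fredholm alternative and compactness.

Let $\theta,\theta'$ be instances bounded by $M$. Subtracting their Bellman equations gives a linear equation for $h'-h$ with drift bounded by $M$. Part (c) then yields

$$
\|p'-p\|_{C^{1-d/q}}\le C\,\big\|\max_a(r_a+\theta'_a\cdot p)-\max_aQ_a\big\|_{L^q}. \tag{2.3}
$$

## 3. Asymptotic Instance-Dependent Regret Lower Bound

### 3.1. Preliminaries

An instance is *regular* if, whenever distinct actions $a_0,\dots,a_n$ are all optimal at a point $x$, the vectors $\nabla(Q_{a_j}-Q_{a_0})(x)$, $1\le j\le n$, are linearly independent. For $a\ne a'$ put

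$$
D_{aa'}=Q_a-Q_{a'},\qquad \Gamma_{aa'}=\{\phi_a=\phi_{a'}=0\}.
$$

At a regular instance, the *switching surface* $\Gamma_{aa'}$ is a compact subset of a $C^1$ hypersurface. We write $\mathcal H$ for surface measure.

With $V_d$ the volume of the unit ball, define

$$
\kappa=\frac1{(2\pi)^d}\int_{\mathbb R^d}\log\big(1+|\xi|^{-2s}\big)\,d\xi=\frac{\pi V_d}{(2\pi)^d\sin(\pi\gamma)}, \tag{3.1}
$$

$$
C^*(\theta)=\frac{\kappa}{\gamma}\sum_{\{a,a'\}}\int_{\Gamma_{aa'}}\frac{(\sigma^2+|\nabla h|^2)\,m^{\gamma}}{|\nabla D_{aa'}|}\,d\mathcal H . \tag{3.2}
$$

The sum runs over unordered pairs of distinct actions. The factor $\sigma^2+|\nabla h|^2=|p|^2$ measures how strongly errors in reward and drift affect the comparison of two actions. The denominator measures how quickly the two actions separate.

### 3.2. Main result

**Theorem 3.1 (instance-dependent regret lower bound).** *Let $\beta>1$. For every learning algorithm and almost every regular instance $\theta$,*

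$$
\liminf_{T\to\infty}\frac{G_T}{T^\gamma}\ge C^*(\theta)\quad\mathbb P_\theta\text{-a.s.},\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{R_T(\theta)}{T^\gamma}\ge C^*(\theta).
$$

**Proposition 3.2.** *Under Assumption 2.1, almost every instance is regular.*

**Remark 3.3.** An exceptional set depending on the algorithm is unavoidable, since an algorithm may simply play the optimal policy of one chosen instance.

Under Assumption 2.1 we have $p\neq0$ at every tie. At a regular instance, therefore, $C^*(\theta)>0$ unless a single action is optimal everywhere. If $\sigma>0$ and $|\mathcal A|\ge2$, a nonempty open set of instances has no such action, so $C^*>0$ on a set of positive measure.

### 3.3. Proof of Proposition 3.2

We follow the covering argument behind Bulinskaya's lemma [1, Chapter 11]. The new point is the dependence of $p$ on $\theta$, which we suppress by using perturbations of small support.

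Fix $\alpha<1$ close to one, and $M<\infty$. It suffices to treat instances with $\|\theta\|_{C^{1,\alpha}}\le M$. For these, $p$ and the $Q_a$ are bounded in $C^{1,\alpha}$. By Assumption 2.1, $|p|$ is bounded below at ties.

Suppose that such an instance is not regular. Then there are distinct actions $a_0,\dots,a_n$, a point $x$ and a unit vector $\lambda\in\mathbb R^n$ such that $D=(D_{a_ja_0})_{j=1}^n$ satisfies $D(x)=0$ and $\nabla(\lambda\cdot D)(x)=0$. For small $t$, replace $(x,\lambda)$ by the nearest point of a $t$-net of cardinality $O(t^{1-d-n})$. For some coordinate $i$, the instance then belongs to

$$
E=\big\{\|\theta\|_{C^{1,\alpha}}\le M,\ \ |p_i(x)|\ge c,\ \ |D(x)|\le Ct,\ \ |\nabla(\lambda\cdot D)|\le Ct^\alpha\text{ on }B(x,t)\big\}.
$$

We bound $\Pi(E)$. Let $\varrho=t^{\vartheta}$ with $\vartheta>0$ small, and let $\chi$ be a smooth cutoff equal to one near the origin. For $(u,v)\in\mathbb R^n\times\mathbb R^d$, let $\Psi(u,v)$ be the perturbation that adds the function

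$$
y\longmapsto\chi\Big(\frac{y-x}\varrho\Big)\Big(u_j+\lambda_j\,v\cdot\frac{y-x}\varrho\Big)
$$

to the $i$th component of $\theta_{a_j}$, for $1\le j\le n$.

Suppose that $\theta$ and $\theta'=\theta+\Psi(u,v)$ both lie in $E$, and put $z=|u|+|v|$. Applying (2.3) with $q=2d$ and with $q=2d/\vartheta$ gives

$$
\|p'-p\|_\infty\le Cz\varrho^{1/2},\qquad \operatorname*{osc}_{B(x,t)}(p'-p)\le Czt\varrho^{-1/2}.
$$

On $B(x,t)$ we have

$$
D'_j-D_j=\Big(u_j+\lambda_j\,v\cdot\frac{y-x}\varrho\Big)p_i'+(\theta_{a_j}-\theta_{a_0})\cdot(p'-p).
$$

Evaluating at $y=x$ gives $|u|\le Ct+Cz\varrho^{1/2}$. Taking the increment of $\lambda\cdot(D'-D)$ from $x$ to $x+tv/|v|$ gives $t|v|/\varrho\le Ct^{1+\alpha}+Czt\varrho^{-1/2}$. Together these imply $z\le Ct^\alpha$ for small $t$.

The Cameron–Martin norm of $\Psi(u,v)$ is at most $Cz\varrho^{-\beta}$. So every section of $E$ parallel to the $(n+d)$-dimensional range of $\Psi$ has Cameron–Martin diameter at most $Ct^{\alpha-\beta\vartheta}$. The component of $\theta$ in that range is standard Gaussian and independent of the rest. Hence

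$$
\Pi(E)\le Ct^{(\alpha-\beta\vartheta)(n+d)}.
$$

If $\alpha$ is close enough to one and $\vartheta$ is small enough, the sum of these bounds over the net tends to zero with $t$. There are finitely many choices of the actions and of $i$, so the proposition follows. ∎

### 3.4. Proof of Theorem 3.1

The central step is Proposition 3.7, which expresses the regret per unit time through the posterior variance on the switching surfaces. It is used for the upper bound as well.

#### 3.4.1. Geometry and scales

Fix a regular instance of class $C^{1,\alpha}$, where now $0<\alpha<\min\{1/2,\beta-1\}$. Constants may depend on the instance. We say that $a$ *leads by $t$* on a set if every other action has gap at least $t$ there.

Near any point, the differences $D_{a_ja_0}$ of the actions optimal at that point are part of a $C^1$ coordinate system. The other actions have gaps bounded below there. By compactness, the following hold for all small $t>0$.

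* **(G1)** If $\phi_a(x)\le t$, then $B(x,Ct)$ contains a ball of radius $t$ on which $a$ leads by $t$.
* **(G2)** For $j=2,3$, the set where at least $j$ actions have gap at most $t$ is covered by $Ct^{j-1-d}$ balls of radius $t$. For $j=2$, its intersection with any ball of radius $t'\ge t$ has volume at most $Ct(t')^{d-1}$.

For (G1), move in these coordinates so as to raise all the differences $D_{aa'}$ by a large multiple of $t$.

From now on $T$ is a large integer. Fix a sufficiently small $\eta>0$, depending only on $\beta$, $d$ and $|\mathcal A|$, and set

$$
\varepsilon=T^{-1/(2s)},\qquad \delta=\varepsilon^{\beta-2\eta},\qquad \zeta=\varepsilon^{\beta+3\eta},\qquad \ell=1/\lceil\varepsilon^{-1-6\eta}\rceil .
$$

Then

$$
\zeta\ll\varepsilon^\beta\ll\delta\ll\ell\ll\varepsilon,\qquad \delta\zeta=\varepsilon^{2\beta+\eta},\qquad T\varepsilon^{2\beta}=\varepsilon^{-d}=T^\gamma .
$$

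A *cube* is an element of the grid partition of $\mathbb T^d$ with side $\ell$. Define the strips

$$
S_{aa'}=\{\phi_a<3\delta,\ \phi_{a'}<3\delta\},\qquad S=\bigcup_{a\ne a'}S_{aa'},
$$

and let $S'$ be the set where at least three actions have gap below $3\delta$. By (G2), $|S|\le C\delta$ and $|S'|\le C\delta^2$.

The *cells* are the atoms of the partition of $S$ generated by the cubes and the sets $\{\phi_a<\min(j\zeta,3\delta)\}$, for $a\in\mathcal A$ and $j\ge1$. By (G2) there are at most $\varepsilon^{1-d-O(\eta)}$ cells. The sets $S_{aa'}$ and $S'$ are unions of cells.

A sequence of events holds *with overwhelming probability* (w.o.p.) if the complements have probability $O(T^{-j})$ for every $j$. For a measure $\mu=(\mu_a)$ on $\mathbb T^d\times\mathcal A$ we write $\mu(\phi)=\sum_a\int\phi_a\,d\mu_a$.

#### 3.4.2. Occupation measures

No algorithm can distort the distribution of the state at small scales.

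**Lemma 3.4.** *Fix an algorithm. Let $I\subset[1,\infty)$ be a deterministic interval with integer endpoints and length $|I|\ge T/\log^3T$. Let $\mu$ be the occupation measure of $(X_t,a_t)_{t\in I}$ divided by $|I|$, and let $\nu$ be its state marginal. There is a random tame density $\bar m$ such that the following hold w.o.p. under $\mathbb P_\theta$, uniformly in $I$.*

*(a) $\nu(K)=(1+o(1))\int_K\bar m$ for every cube $K$.*

*(b) We have*

$$
\sum_{\text{cells }E}\Big|\nu(E)-\int_E\bar m\Big|\le\zeta. \tag{3.3}
$$

*(c) $\|\bar m-m\|_\infty$ tends to zero, uniformly over outcomes, as $T\to\infty$ and $\mu(\phi)\to0$.*

*Proof.* Let $\bar m$ be the average over $t\in I$ of the density of $X_t$ given $\mathcal F_{\lfloor t\rfloor-1}$. It is tame by Lemma 2.3(a).

For a fixed Borel set $E$, the variable $\int_n^{n+1}1_E(X_t)\,dt$ lies in $[0,1]$ and has mean at most $C|E|$ given $\mathcal F_{n-1}$. Apply Freedman's inequality to even and odd $n$ separately. This gives, w.o.p.,

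$$
\Big|\nu(E)-\int_E\bar m\Big|\le\big(T^{-1}+(|E|/T)^{1/2}\big)\log^5T .
$$

Under $\mathbb P_\theta$, the cubes and cells form a deterministic family of polynomial size, so this bound holds for all of them at once. Since $T\ell^d$ grows polynomially, (a) follows. By Cauchy–Schwarz, the sum over cells is at most $\varepsilon^{(3\beta+1)/2-O(\eta)}\le\zeta$. This is (b).

For (c), Itô's formula and the exponential martingale inequality give, w.o.p.,

$$
\Big|\sum_a\int\big(\tfrac12\Delta f+b_a\cdot\nabla f\big)\,d\mu_a\Big|\le T^{-1/3}\qquad\text{for all } f=e^{2\pi ik\cdot x},\ |k|\le\log T .
$$

Take any sequence of outcomes satisfying this and (a), with $T\to\infty$ and $\mu(\phi)\to0$. Along a subsequence, $\bar m\to m'$ uniformly and $\mu\to\mu'$ weakly. The measure $\mu'$ has marginal density $m'$, and $\mu'(\phi)=0$. Ties have Lebesgue measure zero, so $\mu'$ is carried by the graph of $\pi^*$. Thus $m'$ is invariant for $\pi^*$, and $m'=m$. ∎

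#### 3.4.3. The posterior distribution

Let $\mathbf P$ be the joint law obtained by drawing $\theta$ from $\Pi$. We condition on a $\sigma$-field $\mathcal G_T$ of one of two kinds:

1. $\mathcal G_T=\mathcal F_T$. In this case let $N_a(E)=\int_0^T1\{a_t=a,\ X_t\in E\}\,dt$.
2. $\mathcal G_T$ is $\mathcal F_T$ enlarged by *side information*, namely an observation of every scalar component of $\theta$ in independent spatial white noise of precision $T/\log T$. In this case add $(T/\log T)\,dx$ to the measure $N_a$.

Put $\hat\theta=\mathbf E[\theta\mid\mathcal G_T]$ and $e=\theta-\hat\theta$. We write $\hat p,\hat Q_a,\hat\phi_a,\hat\pi,\hat m$ for the objects of Section 2 computed for the instance $\hat\theta$.

The actions are functions of the observations and the seed. The log-likelihood is therefore a linear functional of $\theta$ minus $\frac12\sum_aN_a(|\theta_a|^2)$. As for uncontrolled diffusions [24, 26], the posterior is Gaussian. Given $\mathcal G_T$, the scalar components of $e$ are independent and centered, and those of action $a$ have Cameron–Martin unit ball and pointwise variance

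$$
\mathcal B_a=\{g:\ \|g\|_s^2+N_a(g^2)\le1\},\qquad v_a(x)=\sup_{g\in\mathcal B_a}g(x)^2. \tag{3.4}
$$

Let $L$ be a function of $e$ chosen in a $\mathcal G_T$-measurable way, with Lipschitz constant $\operatorname{Lip}(L)$ in the posterior Cameron–Martin norm. Gaussian concentration [6, Chapter 4] gives

$$
\big|L-\mathbf E[L\mid\mathcal G_T]\big|\le\operatorname{Lip}(L)\log T \tag{3.5}
$$

outside an event of $\mathbf P$-probability at most $2e^{-(\log T)^2/2}$. We use (3.5) for polynomially many functionals at each $T$. If $F_T$ is the event that it fails for one of them, then $\sum_TT^j\,\mathbf P(F_T)<\infty$ for all $j$. By Fubini's theorem, *these inequalities hold w.o.p. under $\mathbb P_\theta$ for almost every $\theta$.* This is how statements about the posterior become statements about a fixed instance.

In particular, w.o.p., for all $a$ and $x$,

$$
|e_a(x)|\le C\log T\sup_{g\in\mathcal B_a}|g(x)|+T^{-1},\qquad|\nabla e_a(x)|\le C\log T\sup_{g\in\mathcal B_a}|\nabla g(x)|+T^{-1}. \tag{3.6}
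$$

To see this, apply (3.5) on a net of mesh $T^{-3/\alpha}$. The bounds extend to all $x$ because $\mathcal B_a$ is bounded in $C^{1,\alpha}$ and $\|e\|_{C^{1,\alpha}}\le T$ w.o.p. The latter holds since this norm has all moments bounded, by Fernique's theorem and Jensen's inequality.

The next lemma is deterministic. It describes how well data extrapolate.

**Lemma 3.5.** *Let $N$ be a measure, and let $\|g\|_s^2+N(g^2)\le1$. Let $\Lambda\ge1$ and $\varepsilon\le t\le c$. Suppose that $N(K)\ge T\ell^d/\Lambda^2$ for every cube $K\subset B(x,t)$. Then, for any fixed $C'\ge 1$,*

$$
|g|+t|\nabla g|\le C\Lambda t^\beta\qquad\text{on }B(x,C't).
$$

*Proof.* Split $g$ at frequency $1/t$. By Cauchy–Schwarz, the high-frequency part is $O(t^\beta)$ and its gradient is $O(t^{\beta-1})$. The derivatives of order $n=\lfloor\beta\rfloor+1$ of the low-frequency part are $O(t^{\beta-n})$. So the Taylor polynomial $P$ of degree $n-1$ of the low-frequency part satisfies

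$$
|g-P|+t|\nabla(g-P)|\le Ct^\beta\qquad\text{on }B(x,C't).
$$

In the closure of each cube $K\subset B(x,t)$, choose a point $x_K$ minimizing $|g|$. The average of $g(x_K)^2$ is at most $C\Lambda^2/(Tt^d)\le C\Lambda^2t^{2\beta}$. The same bound then holds for $P$. Since $\ell/t\to0$, equivalence of norms on polynomials of bounded degree gives $|P|+t|\nabla P|\le C\Lambda t^\beta$ on $B(x,C't)$. ∎

We say that the data are *$u$-adequate* if, for every action $a$,

* $\|g\|_\infty\le\varepsilon^{2\eta}$ for all $g\in\mathcal B_a$, and
* $N_a(K)\ge T\ell^d/\log^2T$ for every cube $K$ on which $a$ leads by $u$.

**Lemma 3.6.** *(a) Let $w\le1$, and suppose that $|e_a|\le w+\phi_a/(1+2\|p\|_\infty)$ for all $a$. Then $\|p-\hat p\|_\infty+\|\phi_{\hat\pi}\|_\infty\le Cw$.*

*(b) Suppose that (3.6) holds and the data are $u$-adequate, with $u\le\varepsilon^\eta$. Then*

$$
|e_a|\le C(u\vee\varepsilon)^\beta\log^2T+o(1)\,\phi_a .
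$$

*Proof.* (a) We have $|\max_a(Q_a-e_a\cdot p)-\max_aQ_a|\le Cw$. So (2.3) gives $\|p-\hat p\|_\infty\le Cw$, and hence $|Q_a-\hat Q_a|\le Cw+\phi_a/2$. Comparing $\hat\pi(x)$ with $\pi^*(x)$ yields $\phi_{\hat\pi}\le2Cw+\phi_{\hat\pi}/2$.

(b) Let $g\in\mathcal B_a$. If $\phi_a(x)\ge\varepsilon^\eta$, then $|g(x)|\le\varepsilon^\eta\phi_a(x)$. Otherwise, apply (G1) and Lemma 3.5 with $t=u\vee\varepsilon\vee\phi_a(x)$. This gives

$$
|g(x)|\le C\log T\,\big[(u\vee\varepsilon)^\beta+\varepsilon^{\eta(\beta-1)}\phi_a(x)\big].
$$

Now use (3.6). ∎

#### 3.4.4. Regret per unit time

**Proposition 3.7.** *For each $T$, let $\mu$ be a $\mathcal G_T$-measurable probability measure on $\mathbb T^d\times\mathcal A$ with state marginal $\nu$. For almost every regular $\theta$, the following holds w.o.p. If the data are $\ell$-adequate and $\nu$ satisfies (3.3) for a tame density $\bar m$, then*

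$$
\mu(\phi)\ \ge\ \frac12\sum_{\{a,a'\}}\int_{\Gamma_{aa'}}\frac{|p|^2\,(v_a+v_{a'})}{|\nabla D_{aa'}|}\,\bar m\,d\mathcal H-o(\varepsilon^{2\beta}). \tag{3.7}
$$

*If in addition $\mu$ is carried by the graph of $\hat\pi$, then the two sides differ by $o(\varepsilon^{2\beta})$. The error bounds are deterministic.*

*Proof.* By (3.3), $\nu(S)\le C\delta$ and $\nu(S')\le C\zeta$.

*Step 1: each $g\in\mathcal B_a$ is small on most cubes.* By (G1) and Lemma 3.5 with $t=\varepsilon$,

$$
|g|+\varepsilon|\nabla g|\le C\varepsilon^\beta\log T\qquad\text{on }\{\phi_a\le\varepsilon\}. \tag{3.8}
$$

By (3.6), $e_a$ satisfies the same bound with one more factor $\log T$. Consequently $g$, $\sqrt{v_a}$ and $e_a$ vary by at most $\varepsilon^{\beta+5\eta}$ within distance $O(\ell)$ of any point where $\phi_a=O(\delta)$.

Call a cube *exceptional* for $g$ if it contains a point where $\phi_a<3\delta$ and $|g|>\varepsilon^{\beta+4\eta}$. By (G1) with $t=d\ell$, within distance $C\ell$ of that point there is a cube on which $a$ leads by $\ell$. This second cube contributes at least

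$$
\tfrac14\,\varepsilon^{2\beta+8\eta}\,T\ell^d/\log^2T\ \ge\ \varepsilon^{(9+6d)\eta}
$$

to $N_a(g^2)\le1$. It serves only a bounded number of exceptional cubes. So there are at most $\varepsilon^{-1/2}$ exceptional cubes.

*Step 2: the error in $p$ is negligible.* Lemma 3.6 gives $|e_a|=o(\delta+\phi_a)$ and $\|p-\hat p\|_\infty+\|\phi_{\hat\pi}\|_\infty=o(\delta)$. Hence

$$
|\hat\phi_a-\phi_a|=o(\delta+\phi_a). \tag{3.9}
$$

Let $\mathcal R$ be the operator of Lemma 2.3(c) for the drift $\hat b_{\hat\pi}$. Subtracting the Bellman equations of $\theta$ and $\hat\theta$ gives

$$
\nabla h-\nabla\hat h=\mathcal R(e_{\hat\pi}\cdot\hat p)+\mathcal R\big(e_{\hat\pi}\cdot(p-\hat p)+\phi_{\hat\pi}\big).
$$

We have $|e_{\hat\pi}|\le\delta$ and $\phi_{\hat\pi}\le\delta1_S$. Lemma 2.3(c) with $q=2d$ therefore bounds the second term by $C\delta^{1+1/(2d)}=o(\zeta)$.

At each point, the first term is a $\mathcal G_T$-measurable linear functional of $e$. By Step 1, for $g\in\mathcal B_a$,

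$$
\|g\,1\{\hat\pi=a\}\|_{L^{2d}}\le\varepsilon^{\beta+4\eta}+\delta\,(\varepsilon^{-1/2}\ell^d)^{1/(2d)}\le2\varepsilon^{\beta+4\eta}.
$$

The Lipschitz constant of this functional is thus $O(\varepsilon^{\beta+4\eta})$. Apply (3.5) on a net of mesh $T^{-2}$, and use the $C^{1/2}$ bound of Lemma 2.3(c) between net points. We obtain $\|p-\hat p\|_\infty\le\zeta$, and so

$$
Q_a=\hat Q_a+e_a\cdot\hat p+O(\zeta). \tag{3.10}
$$

*Step 3: concentration.* Let $\hat S_{aa'}$ be the set where $a$ and $a'$ are exactly the actions with estimated gap at most $\delta$. These sets are disjoint for distinct pairs and are $\mathcal G_T$-measurable. By (3.9), $\hat S_{aa'}\subset S_{aa'}$. Summing over ordered pairs, define

$$
L=\sum_{a\ne a'}\int_{\hat S_{aa'}}\big(\hat Q_{a'}-\hat Q_a+(e_{a'}-e_a)\cdot\hat p\big)^+\,d\mu_a .
$$

Fix $g\in\mathcal B_a$. By (G2) and (3.3), the part of $S$ lying in its exceptional cubes has $\nu$-measure at most $C\varepsilon^{-1/2}\delta\ell^{d-1}+\zeta\le2\zeta$. This is where $d\ge2$ is essential. Therefore $\int_{S_{aa'}}|g|\,d\nu\le C\delta\zeta$, and $\operatorname{Lip}(L)\le C\delta\zeta$. By (3.5),

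$$
L=\mathbf E[L\mid\mathcal G_T]+o(\varepsilon^{2\beta}).
$$

For a standard normal variable $Z$, let $\psi(u,\tau)=\mathbb E(\tau Z-|u|)^+$. This function is 1-Lipschitz in each argument and is at most $\tau$. It satisfies

$$
\mathbb E(u+\tau Z)^+=u^++\psi(u,\tau),\qquad\int_{\mathbb R}\psi(u,\tau)\,du=\frac{\tau^2}2 .
$$

Put $F_{aa'}=\psi\big(\hat Q_a-\hat Q_{a'},\,|\hat p|\sqrt{v_a+v_{a'}}\big)$. By (3.8), $F_{aa'}=o(\delta)$ on $S_{aa'}$.

On $\hat S_{aa'}$, action $a$ has gap at least $(Q_{a'}-Q_a)^+$, and symmetrically for $a'$. By (3.9), any third action has gap at least $\delta/2\ge F_{aa'}$ there. Combining this with (3.10) and the concentration of $L$, we get

$$
\mu(\phi)\ge\sum_{\{a,a'\}}\int_{\hat S_{aa'}}F_{aa'}\,d\nu-o(\varepsilon^{2\beta}). \tag{3.11}
$$

Suppose now that $\mu$ is carried by the graph of $\hat\pi$. By (3.9), every optimal action has estimated gap at most $\delta$. On $\hat S_{aa'}$, therefore, the gap of $a$ equals $(Q_{a'}-Q_a)^+$. No third action is used there, and the term $u^+$ vanishes. Outside the sets $\hat S_{aa'}$, either $\hat\pi(x)$ is optimal or $x\in S'$, and $S'$ contributes $O(\delta\zeta)$. So (3.11) is then an equality up to $o(\varepsilon^{2\beta})$.

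*Step 4: evaluation of the integral.* Fix a pair, and write $F=F_{aa'}$ and $D=D_{aa'}$. On $S_{aa'}\setminus(\hat S_{aa'}\cup S')$ we have $|\hat Q_a-\hat Q_{a'}|>\delta$, while the standard deviation is $O(\varepsilon^\beta\log T)$. So $F$ is smaller there than any power of $\varepsilon$. By Step 1 and (3.10), $F$ oscillates by $O(\zeta)$ on each cell of $S_{aa'}$. With (3.3) we obtain

$$
\int_{\hat S_{aa'}}F\,d\nu=\int_{S_{aa'}}F\,\bar m\,dx+O(\delta\zeta).
$$

Using a fixed smooth partition of unity, we may work in a box where one partial derivative $\partial_iD$ is bounded away from zero. On a line parallel to the $i$th axis, the set $\{|D|<3\delta\}$ is a segment of length $O(\delta)$ through a zero $z$ of $D$. The union of the segments with $z\in\Gamma_{aa'}$ differs from $S_{aa'}$ only at points where three actions have gap $O(\delta)$. By (G2), these points contribute $O(\delta^3)$.

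On the segment through $z\in\Gamma_{aa'}$, Step 1 and (3.10) give $F=\psi(D-y,\tau)+O(\zeta)$, where

$$
y=(e_a-e_{a'})(z)\cdot p(z)=o(\delta),\qquad\tau^2=|p(z)|^2\,(v_a+v_{a'})(z).
$$

Change variables to $u=D$. The weight $\bar m/|\partial_iD|$ and the partition of unity vary by $O(\delta^\alpha)$ along the segment. So the line integral of $F\bar m$ is

$$
\frac{\tau^2\,\bar m(z)}{2|\partial_iD(z)|}+O(\delta\zeta+\delta^{2+\alpha}).
$$

Finally, integrate over the other coordinates $x'$, using $dx'/|\partial_iD|=d\mathcal H/|\nabla D|$. All errors are $o(\varepsilon^{2\beta})$, and both assertions follow. ∎

#### 3.4.5. Estimation from one side

Let $\mathbb R^d_+=\{x_1>0\}$. For functions on $\mathbb R^d$, write $\widetilde U(\xi)=\int U(x)e^{-i\xi\cdot x}dx$ and $[U]_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\widetilde U|^2d\xi$.

**Lemma 3.8.** *(a) We have*

$$
\sup\Big\{U(0)^2:\ U\in C_c^\infty(\mathbb R^d),\ \ [U]_s^2+\int_{\mathbb R^d_+}U^2\le1\Big\}=\kappa .
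$$

*(b) For each $\kappa'>\kappa$ there is $\omega\in C_c^\infty(\mathbb R^d_+)$ such that $1-\widetilde\omega(\xi)=o(|\xi|^s)$ at the origin and*

$$
\|\omega\|_{L^2}^2+A_\omega^2\le\kappa',\qquad\text{where}\quad A_\omega^2=(2\pi)^{-d}\int|1-\widetilde\omega|^2|\xi|^{-2s}\,d\xi .
$$

*Proof.* We use the Yovits–Jackson formula [28]; see also [17]. Consider a stationary Gaussian process on $\mathbb R$ with integrable spectral density $f$, observed on a half-line in unit white noise. The formula states that its posterior variance at the endpoint is $(2\pi)^{-1}\int\log(1+f)$. In the variational form (3.4), this reads

$$
\sup\Big\{|U(0)|^2:\ \frac1{2\pi}\int\frac{|\widetilde U|^2}{f}+\int_0^\infty|U|^2\le1\Big\}=\frac1{2\pi}\int\log(1+f).
$$

(a) Add $t\|U\|_{L^2}^2$ to the constraint, with $t>0$, and call the resulting supremum $\kappa_t$. By density it may be taken over $H^s(\mathbb R^d)$. The Fourier transform in $x_2,\dots,x_d$ splits the constraint into a direct integral of one-dimensional forms, with $f(\xi_1)=(t+|\xi|^{2s})^{-1}$. The squared norm of the functional $U\mapsto U(0)$ is the integral of the one-dimensional squared norms. Therefore

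$$
\kappa_t=(2\pi)^{-d}\int\log\big(1+(t+|\xi|^{2s})^{-1}\big)\,d\xi .
$$

The supremum in (a) equals $\sup_{t>0}\kappa_t$, which is $\kappa$ by monotone convergence.

(b) By (a) and the Riesz representation theorem, there are $\omega_0\in L^2(\mathbb R^d_+)$ and $f_0\in L^2(\mathbb R^d)$ with $\|\omega_0\|^2+\|f_0\|^2=\kappa$ and

$$
U(0)=\int\omega_0U+\int f_0\,(-\Delta)^{s/2}U\qquad\text{for all }U\in C_c^\infty(\mathbb R^d).
$$

Equivalently, $1-\widetilde\omega_0=|\xi|^s\widetilde f_0$. Choose $\chi\in C_c^\infty(\mathbb R^d_+)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. For $\omega_1\in C_c^\infty(\mathbb R^d_+)$ and $R>0$, define $\omega$ by

$$
1-\widetilde\omega(\xi)=\big(1-\widetilde\omega_1(\xi)\big)\big(1-\widetilde\chi(R\xi)\big).
$$

The half-space is closed under addition, so $\omega\in C_c^\infty(\mathbb R^d_+)$. The function $(1-\widetilde\chi(R\xi))|\xi|^{-s}$ is bounded and vanishes at the origin. Let $\omega_1\to\omega_0$ in $L^2$, and then let $R\to\infty$. We obtain $\omega\to\omega_0$ in $L^2$ and $A_\omega\to\|f_0\|$. ∎

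For $z\in\Gamma_{aa'}$, put $\varepsilon_z=(Tm(z))^{-1/(2s)}$. Let $O_z$ be an orthogonal map taking the direction of $\nabla D_{aa'}(z)$ to the first coordinate vector.

*Proof of Theorem 3.1.* Fix a rational $\lambda>1$ and put $T'=\lceil T/\lambda\rceil$. We use the $\sigma$-field with side information, which enters only the analysis. The data are then $\ell$-adequate, by Lemma 3.5 with $t=\varepsilon$. Apply Proposition 3.7 to the normalized occupation measure of $[T',T]$, which is $\mathcal G_T$-measurable. Apply Lemma 3.4 to the intervals $[T',T]$ and $[1,T]$. For almost every regular $\theta$, the Borel–Cantelli lemma shows that all their conclusions hold almost surely for large $T$.

Fix such an outcome and let $c_*=\liminf G_T/T^\gamma$. By monotonicity of $G_T$, it makes no difference whether $T$ is restricted to the integers. We may assume $c_*<\infty$, and we let $T\to\infty$ along a sequence attaining $c_*$. Then $G_T=O(\varepsilon^{-d})=o(T)$. By Lemma 3.4(c), $\bar m\to m$ uniformly for both intervals.

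Take $U$ admissible in Lemma 3.8(a). For $z\in\Gamma_{aa'}$ consider the test function

$$
g_z(x)=\varepsilon_z^\beta\,U\big(O_z(x-z)/\varepsilon_z\big).
$$

We estimate $\|g_z\|_s^2+N_a(g_z^2)$ term by term.

* By convergence of Riemann sums, $\|g_z\|_s^2\to[U]_s^2$.
* The side information and the time interval $[0,1]$ contribute $o(1)$.
* Since $\phi_a\ge-D_{aa'}$, after rescaling the set $\{\phi_a\le\ell\}$ meets the support of $U$ only in $\{x_1\ge-o(1)\}$. By Lemma 3.4(a), the time spent in this set contributes at most $\int_{\mathbb R^d_+}U^2+o(1)$.
* The remaining contribution is at most

$$
J(z)=C\varepsilon^{2\beta}\int_0^T1\{|X_t-z|\le C\varepsilon,\ \phi_{a_t}(X_t)>\ell\}\,dt .
$$

The last term represents data collected on the wrong side of the surface, and the regret controls it:

$$
\int_{\Gamma_{aa'}}J\,d\mathcal H\le C\varepsilon^{2\beta+d-1}\,\frac{G_T}{\ell}=O(\varepsilon^{2\beta-2-6\eta})\longrightarrow0 .
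$$

Along a further subsequence, $J\to0$ almost everywhere on the surfaces. By (3.4), for $\mathcal H$-almost every $z$,

$$
\liminf T^{1-\gamma}v_a(z)\ge U(0)^2\,m(z)^{\gamma-1}.
$$

The same holds for $v_{a'}$. Insert these bounds in (3.7), apply Fatou's lemma, and let $U(0)^2\uparrow\kappa$. Since $G_T=G_{T'}+(T-T')\mu(\phi)$, we find

$$
c_*\ge\lambda^{-\gamma}c_*+(1-\lambda^{-1})\,\gamma\,C^*(\theta).
$$

Letting $\lambda\downarrow1$ gives $c_*\ge C^*(\theta)$. The bound on $R_T(\theta)$ follows from Fatou's lemma and (2.2). ∎

## 4. The PMC Algorithm and Its Instance-Dependent Regret Upper Bound

### 4.1. The PMC algorithm

The posterior mean control (PMC) algorithm works in episodes of deterministic length. It needs neither the horizon nor any bound on the instance.

> **Algorithm 1 (PMC).** *Input:* $\beta$, $\sigma$ and $(r_a)$.
>
> Play any fixed action until time $T_1=3$. For episodes $k=1,2,\dots$:
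>
> 1. **Estimate.** At time $T_k$, compute $\hat\theta=\mathbf E[\theta\mid\mathcal F_{T_k}]$.
> 2. **Plan.** Solve (2.1) for $\hat\theta$, and let $\hat\pi_k$ be its optimal policy.
> 3. **Explore.** Play each action in turn for time $\lceil T_k^{\gamma/2}\rceil$.
> 4. **Exploit.** Play $a_t=\hat\pi_k(X_t)$ for time $\lceil T_k/\log T_k\rceil$. Let $T_{k+1}$ be the time at which this ends.

The estimate in step 1 is a penalized least squares estimate. The field $\hat\theta_a$ maximizes

$$
\int_0^{T_k}1\{a_t=a\}\Big(g(X_t)\cdot d(Y_t,X_t)-\tfrac12|g(X_t)|^2dt\Big)-\tfrac12\|g\|_s^2
$$

over $\mathbb R^{1+d}$-valued fields $g$. Note that $T_{k+1}/T_k\to1$, and that $O(\log^2T)$ episodes begin before time $T$.

### 4.2. Regret upper bound

**Theorem 4.1.** *Let $\beta>1$. For almost every regular instance $\theta$, the PMC algorithm satisfies*

$$
\lim_{T\to\infty}\frac{R_T(\theta)}{T^\gamma}=C^*(\theta),\qquad\text{and}\qquad\lim_{T\to\infty}\frac{G_T}{T^\gamma}=C^*(\theta)\quad\mathbb P_\theta\text{-a.s.}
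$$

Together with Theorem 3.1 and Proposition 3.2, this gives the result announced in the introduction.

**Corollary 4.2.** *Under Assumption 2.1, PMC has regret $(C^*(\theta)+o(1))\,T^{d/(2\beta+d)}$ at almost every instance. No learning algorithm achieves a smaller leading constant on a set of instances of positive measure, even along a subsequence of horizons.*

**Remark 4.3.** With data on both sides of a surface, the variational problem in Lemma 3.8(a) would have the value $(2\pi)^{-d}\int(1+|\xi|^{2s})^{-1}d\xi=\gamma\kappa$. One-sided data thus inflate the variance by the factor $1/\gamma=1+2\beta/d$. Corollary 4.2 shows that accepting this inflation is optimal to first order.

### 4.3. Proof of Theorem 4.1

By Theorem 3.1, only the upper bounds remain to be proved. We take $T=T_k$ and $\mathcal G_T=\mathcal F_T$, and all statements are for almost every regular $\theta$. We first locate the switching surfaces, then bound the posterior variance on them, and finally sum over episodes.

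#### 4.3.1. Locating the switching surfaces

**Lemma 4.4.** *The following hold w.o.p.*

*(a) $\|\phi_{\hat\pi_j}\|_\infty\le\delta$ for every $j$ with $T/\log T\le T_j\le T$.*

*(b) The data at time $T$ are $\ell$-adequate. Moreover, for every cube $K$ on which $a$ leads by $\ell$,*

$$
N_a(K)\ge(1-o(1))\,T\int_Km. \tag{4.1}
$$

*Proof.* Consider the episodes with $T/\log^2T\le T_j\le T$. The scales attached to these times differ from those attached to $T$ by at most powers of $\log T$. Put $u_j=\|\phi_{\hat\pi_j}\|_\infty$.

In episode $j-1$, each action was played for a time $n\sim T_j^{\gamma/2}$. Lemmas 3.4(a) and 3.5, with $n$ in place of $T$, show that every $g\in\mathcal B_a$ at time $T_j$ satisfies $\|g\|_\infty\le Cn^{-\beta/(2s)}$. Since $\eta$ is small, the first condition of adequacy holds at $T_j$. By (3.6) and Lemma 3.6(a),

$$
u_j\le\varepsilon^{2\eta}(\log T)^C .
$$

The policy $\hat\pi_j$ plays $a$ wherever $a$ leads by more than $u_j$. By Lemma 3.4(a), step 4 of episode $j$ therefore makes the data at time $T_{j+1}$ $u$-adequate for every $u>u_j$. Lemma 3.6 gives

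$$
u_{j+1}\le(u_j\vee\varepsilon)^\beta(\log T)^C .
$$

Since $\beta>1$, after a bounded number of episodes we have $u_j\le\varepsilon^\beta(\log T)^C\le\delta$, and this persists. The number of episodes between $T/\log^2T$ and $T/\log T$ tends to infinity. This proves (a).

Because $\delta<\ell$, all the policies in (a) play $a$ on every cube where $a$ leads by $\ell$. Their exploitation periods before time $T$ have total length $(1-o(1))T$, and each has length at least $T/\log^2T$. Applying Lemma 3.4(a) and (c) to each period and summing gives (4.1). This also implies the second condition of adequacy. ∎

#### 4.3.2. The posterior variance on the switching surfaces

**Lemma 4.5.** *On the event of Lemma 4.4, $v_a\le C\varepsilon^{2\beta}$ on $\Gamma_{aa'}$. Moreover,*

$$
v_a(z)\le(\kappa+o(1))\,(Tm(z))^{\gamma-1},
$$

*uniformly on compact subsets of $\Gamma_{aa'}$ on which no third action is optimal.*

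*Proof.* The first bound follows from (G1), (4.1) and Lemma 3.5, with $t=\varepsilon$ and constant $\Lambda$.

For the second, fix $\kappa'>\kappa$ and take $\omega$ from Lemma 3.8(b). Set $\omega_z(x)=\varepsilon_z^{-d}\,\omega(O_z(x-z)/\varepsilon_z)$. For large $T$, action $a$ leads by $c\varepsilon\ge\ell$ on every cube that meets the support of $\omega_z$.

Let $g\in\mathcal B_a$. Cauchy–Schwarz in the Fourier series, followed by convergence of Riemann sums, gives

$$
\Big|g(z)-\int\omega_zg\Big|\le\|g\|_s\bigg(\sum_{k\ne0}\frac{|1-\widetilde\omega(2\pi\varepsilon_zO_zk)|^2}{|2\pi k|^{2s}}\bigg)^{1/2}\le\varepsilon_z^\beta\,(A_\omega+o(1))\,\|g\|_s .
$$

By (3.8), $g^2$ oscillates by $o(\varepsilon^{2\beta})$ on each of the cubes just mentioned. Their total volume is $O(\varepsilon^d)$. So (4.1) gives

$$
Tm(z)\int_{\operatorname{supp}\omega_z}g^2\le N_a(g^2)+o(1),
$$

and hence

$$
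\Big|\int\omega_zg\Big|\le\varepsilon_z^\beta\,\|\omega\|_{L^2}\big(N_a(g^2)+o(1)\big)^{1/2}.
$$

Add the two estimates, and use Cauchy–Schwarz with $\|g\|_s^2+N_a(g^2)\le1$. This yields $g(z)^2\le(\kappa'+o(1))\,\varepsilon_z^{2\beta}$. Since $\varepsilon_z^{2\beta}=(Tm(z))^{\gamma-1}$ and $\kappa'$ is arbitrary, the lemma follows. ∎

#### 4.3.3. Summing over episodes

Apply Proposition 3.7 to the $\mathcal F_T$-measurable measure

$$
\mu_a(dx)=1\{\hat\pi_k(x)=a\}\,\hat m(x)\,dx .
$$

W.o.p. we have $\|e\|_\infty=o(1)$, so $\hat m$ is tame and (3.3) holds with $\bar m=\hat m$. By Lemma 4.4(a), $\hat\pi_k=\pi^*$ outside $S$. Lemma 2.3(b) then shows that $\hat m$ tends to $m$ uniformly. So does the true invariant density $m_k$ of $\hat\pi_k$.

By (G2), the points with three optimal actions have surface measure zero. Proposition 3.7, Lemma 4.5 and dominated convergence therefore give, w.o.p.,

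$$
\int\phi_{\hat\pi_k}\,m_k\le(1+o(1))\,\mu(\phi)\le\big(\gamma C^*(\theta)+o(1)\big)\,T_k^{\gamma-1}. \tag{4.2}
$$

Now apply the Itô–Krylov formula to the solution in Lemma 2.3(c), with $\mathsf b=b_{\hat\pi_k}$ and $f=\phi_{\hat\pi_k}$. The gap accumulated in step 4 of episode $k$ equals

$$
\lceil T_k/\log T_k\rceil\int\phi_{\hat\pi_k}m_k+O(1)+M_k ,
$$

where $M_k$ is a stochastic integral with integrand bounded by $C\|\phi_{\hat\pi_k}\|_\infty$. By Lemma 4.4(a) and the exponential martingale inequality, w.o.p.

$$
|M_k|\le\delta\sqrt{T_k}\,\log T_k\le T_k^{2\gamma/3}.
$$

Step 3 of the episode costs $O(T_k^{\gamma/2})$. With (4.2), we conclude that w.o.p.

$$
G_{T_{k+1}}-G_{T_k}\le\big(\gamma C^*(\theta)+o(1)\big)\,T_k^{\gamma-1}\,(T_{k+1}-T_k)+O(T_k^{2\gamma/3}).
$$

By the Borel–Cantelli lemma, this holds almost surely for all large $k$. It also holds in expectation, because the left side is always $O(T_k)$.

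Sum over the $O(\log^2T)$ episodes that begin before an arbitrary time $T$. Since $T_{k+1}/T_k\to1$, the main terms add up to $(C^*(\theta)+o(1))T^\gamma$, and the others add up to $o(T^\gamma)$. Together with (2.2), this proves the theorem. ∎

## 5. Conclusion

We have determined the first-order regret of learning to control a multidimensional diffusion with nonparametric drifts, at almost every instance. The answer is an explicit integral over the switching surfaces of the optimal policy. It is a lower bound for every algorithm, and one horizon-free algorithm attains it.

Several questions remain open. For $1<\beta<2$, our theorems cover only regular instances. For $\beta\le1$, sampling across a switching surface is no longer prohibitively expensive, and we expect exploration to enter the constant. For $d=1$, there is no surface over which the estimation errors can average, and our concentration argument does not apply. Finally, PMC uses the value of $\beta$ and an exact solution of the Bellman equation, and our model has a compact state space and unit volatility. Adapting to unknown smoothness and allowing control of the volatility are natural next problems.
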